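# Noisy Gradient Descent Trains ReLU Networks of Width Nearly Linear in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a fully connected ReLU network with $l$ hidden layers and He initialization can be trained in polynomial time at width nearly linear in $l$. For $n$ inputs with separation $\phi$, width $\tilde O(n^2(l+1/\phi))$ suffices for gradient descent with annealed Gaussian noise and weight decay to reach arbitrarily small square loss at a geometric rate. All layers share one step size, and the width does not depend on the target accuracy. The standard guarantee for noiseless gradient descent needs width $\tilde O(n^8l^{12}\phi^{-4})$. For deep networks, width $\tilde O(n^3l)$ suffices even if the total injected variance is a vanishing fraction of the initial variance. The dependence on depth is optimal up to logarithms among schedules that amplify the output scale at most polynomially.

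## 1 Introduction

For deep linear networks with Gaussian initialization, the width needed for efficient training is known to be nearly linear in depth (Du and Hu, 2019; Hu et al., 2020). For ReLU networks there is a large gap. At He initialization, the neural tangent kernel concentrates once the width is nearly linear in the depth $l$ (Buchanan et al., 2021). The convergence theorems of Allen-Zhu et al. (2019) and Zou and Gu (2019), however, need width of order $l^{12}$, and the latter work asks whether its width condition can be improved. The loss comes from controlling every activation pattern in a ball that contains the whole trajectory. Fitting the readout alone is a convex problem, so the difficulty is to show that the hidden layers stay useful while they are being trained.

We show that nearly linear width suffices if the updates include annealed noise and weight decay. We control the law of the parameter instead of its distance from initialization. By homogeneity, enlarging all weights by a factor $1+\tilde O(1/l)$ enlarges the output polynomially, and the noise can produce this enlargement. An inequality that involves only the readout then shows that the rescaled parameter has density of $L^2$ norm $e^{\tilde O(n)}$ relative to its initial law. At initialization the hidden layers degenerate with probability roughly $e^{-m/l}$ at width $m$, up to factors of $n$ in the exponent. Comparing the two bounds gives the width condition.

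We review earlier work in § 1.1 and summarize our results in § 1.2. In § 2 we define the network and the algorithm, state the results and explain the mechanism. Open questions are collected in § 3, and Appendix A contains the proofs.

### 1.1 Related work

Shamir (2019) showed that gradient descent can take time exponential in depth on linear networks of width one. Du and Hu (2019) proved that width nearly linear in depth removes this obstruction, and Hu et al. (2020) proved that such width is necessary for Gaussian initialization.

For ReLU networks with a frozen readout, Allen-Zhu et al. (2019) proved global convergence at width $\tilde O(n^{24}l^{12}\phi^{-8})$, which Zou and Gu (2019) reduced to $\tilde O(n^8l^{12}\phi^{-4})$. Buchanan et al. (2021) proved kernel concentration at nearly linear width, but their training theorem, which concerns manifold classification, uses width of order $l^{99}$. Smaller widths are known after changing the model or the initialization. Noy et al. (2021) obtained width $\tilde O(n^2l)$ by training a surrogate with fixed activation patterns. Nguyen (2021) used the Gram matrix of the last hidden layer, as we do, together with a specially scaled initialization or one sufficiently wide layer.

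Neelakantan et al. (2015) observed that annealed gradient noise helps to train very deep networks. General bounds for Langevin algorithms depend on a spectral gap that can be exponentially small in the number of parameters (Raginsky et al., 2017). The works closest to ours in method are Harel et al. (2025), who bound the divergence of Langevin dynamics from its initial law by the second law of thermodynamics, and Tsipory et al. (2026), who use the second law and eigenvalue estimates at initialization to prove global convergence for deep networks. The idea of transferring properties of the initial law to later times is theirs. We are not aware of a polynomial bound on the number of steps at nearly linear width from this line of work. Our density estimate is a variant of the $L^2$ method for simulated annealing of Holley et al. (1989) that needs no spectral gap for the hidden layers.

### 1.2 Contributions

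We prove

- that noisy gradient descent on all layers of a He-initialized ReLU network converges in polynomially many steps at width $\tilde O(n^2(l+1/\phi))$,
- that width $\tilde O(n^3l)$ suffices for deep networks even with vanishing total noise, and
- that a polynomial number of steps requires width $\tilde\Omega(l)$ for a class of schedules containing ours.

## 2 Training at width nearly linear in depth

**Definition 1 (Network and data).** Let $l\ge2$. A parameter $\theta=(W_1,\dots,W_l,v)\in\mathbb R^p$ consists of $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_l\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$. For $x\in\mathbb R^d$, let
$$h_0(x)=x,\qquad h_k(x)=\sqrt{2/m}\,\big(W_kh_{k-1}(x)\big)_+,\qquad f(x,\theta)=\langle v,h_l(x)\rangle .$$
The data are $n\ge2$ unit vectors $x_i$ with labels $y_i\in[-1,1]$, and $\|x_i-x_j\|\ge\phi$ for $i\ne j$, where $\phi\in(0,1]$. The loss is
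$$\mathcal L(\theta)=\frac12\sum_{i=1}^n\big(f(x_i,\theta)-y_i\big)^2 .$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. Under $\gamma$, the effective weights $\sqrt{2/m}\,W_k$ have the variance of He et al. (2015). Gradients are computed by backpropagation, with derivative $0$ at the kink. They agree almost everywhere with the usual gradients.

**Definition 2 (Noisy gradient descent).** Given deterministic step sizes $\eta_j\ge0$, weight decays $\lambda_j$ and noise levels $\nu_j>0$, draw $\theta_0,\xi_0,\xi_1,\dots$ independently from $\gamma$ and let
$$\theta_{j+1}=(1-\lambda_j)\theta_j-\eta_j\nabla\mathcal L(\theta_j)+\nu_j\xi_j .$$

**Definition 3 (Schedule).** Given $\tau\in[1/l,1]$ and $t_1>0$, let
$$\sigma(t)=e^{\min(t,t_1)/(2l)},\qquad \omega(t)=\tau e^{-(t-t_1)_+},\qquad T=\omega\sigma^2,\qquad \lambda=\omega-\dot\sigma/\sigma .$$
For a constant step size $\eta_j=\eta$, set
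$$\lambda_j=\int_{j\eta}^{(j+1)\eta}\lambda(t)\,dt,\qquad \nu_j^2=2\int_{j\eta}^{(j+1)\eta}T(t)\,dt .$$

Note that $0\le\lambda\le\omega\le1$. Until time $t_1$, the weight decay is slightly too weak to balance the noise. After time $t_1$, both decay geometrically.

**Theorem 4 (Global convergence).** *There are absolute constants $C_1,C_2,C_3$ with the following property. Let $\delta,\varepsilon\in(0,1)$ and put*
$$P=\frac{pn}{\phi\delta},\qquad \Lambda=\log P,\qquad t_1=C_1\log(nl/\phi).$$
*Assume one of the following:*

*(i) $\tau=1$ and $m\ge C_3n^2(l+1/\phi)\Lambda$;*

*(ii) $\tau\in[1/l,1]$, $l\ge C_3n(1/\phi+\log l)$ and $m\ge C_3n^3l\,\tau^{-9}\Lambda$.*

*Let $0<\eta\le(P+\log(1/\varepsilon))^{-C_3}$ and $N=\lceil C_2\log(P/\varepsilon)/\eta\rceil$. Then noisy gradient descent with the schedule of Definition 3 satisfies $\mathcal L(\theta_N)\le\varepsilon$ with probability at least $1-\delta$.*

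With the largest admissible $\eta$, the number of steps is polynomial in $P$ and $\log(1/\varepsilon)$. The total variance injected into each coordinate is at most $2\tau(t_1+1)e^{t_1/l}$, while the initial variance is $1$. In case (i) the noise is therefore substantial. In case (ii) its total variance is $O(\tau\log l)$, so the choice $\tau=(\log l)^{-2}$ makes it vanish as $l\to\infty$ at width $\tilde O(n^3l)$.

The next result is a converse, based on the vanishing gradient mechanism of Shamir (2019) and Hu et al. (2020).

**Proposition 5 (Necessity of nearly linear width).** *Consider any sequences in Definition 2. Let $\sigma_0=1$ and $\sigma_{j+1}^2=(1-\lambda_j)^2\sigma_j^2+\nu_j^2$, and let $A=\max_{j\le N}\sigma_j^{l+1}$. If $|y_1|=1$, then for absolute constants $c,C>0$,*
$$\mathbb P\big(\mathcal L(\theta_N)\le1/8\big)\le CnA\sqrt{ml}\,\Big(1+\sum_{j<N}\sqrt{\eta_j/\nu_j}\Big)e^{-cl/m}.$$

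Thus if $n$, $A$, $N$ and the ratios $\eta_j/\nu_j$ are polynomial in $l$, success with constant probability requires $m=\Omega(l/\log l)$. Our schedule has polynomial $A$, because $(\sigma^2)'=2T-2\lambda\sigma^2$ gives $\sigma_j\le e^\eta\sigma(j\eta)$ by induction.

Informally, the first phase of the schedule is there for the following reason. In a deep network at initialization, the vectors $h_l(x_i)$ lie within angle $O(1/l)$ of each other, so their Gram matrix has $n-1$ eigenvalues of order $l^{-2}$. Fitting generic labels with these features needs a readout whose squared norm on their span is of order $nl^2$. Paying for this in a change of measure would require $m/l\gg l^2$. The first phase multiplies the output by $\sigma(t_1)^{l+1}$, which removes this cost. The remaining cost is that of confining $n$ outputs to a small interval, which is of order $n$ times a logarithm.

## 3 Limitations and future directions

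Our theorem needs noise and weight decay, and it uses the fact that the readout is trained. It therefore does not contain the theorem of Zou and Gu (2019), and whether noiseless gradient descent converges at nearly linear width remains open. The polynomial in the number of steps has large degree, and we have not optimized the powers of $n$ and $\tau$. Proposition 5 does not exclude algorithms that rescale the network by a superpolynomial factor. Finally, the results concern the training loss only. It would be useful to know how the enlarged output scale affects generalization.

## A Proofs and additional results

The letters $c,C$ denote positive absolute constants that may change between occurrences. They never depend on $C_3$, which is chosen last. Until the proof of Proposition 5, we work under the assumptions of Theorem 4. Since $m\ge C_3$, we may assume that $P$ exceeds any fixed multiple of $nml$, of $\sqrt p$ and of $1/\delta$.

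We often suppress the training input. Let $\hat h_k=h_k/\|h_k\|$, taken to be a fixed unit vector if $h_k=0$. The *normalized preactivations* of layer $k$ are the entries of $W_k\hat h_{k-1}$. The *gate matrix* $D_k$ is the diagonal matrix that indicates the positive entries of $W_kh_{k-1}$. For $0\le k\le k'\le l$, let
$$J_{k,k'}=\big(\sqrt{2/m}\,D_{k'}W_{k'}\big)\cdots\big(\sqrt{2/m}\,D_{k+1}W_{k+1}\big),\qquad J_{k,k}=I .$$
The layer gradients factor into forward and backward vectors (see e.g. Terjék, 2025, Appendix A):
$$h_k=J_{0,k}x,\qquad \nabla_vf=h_l,\qquad \nabla_{W_k}f=\sqrt{2/m}\,\big(D_kJ_{k,l}^\top v\big)h_{k-1}^\top. \tag{1}$$

A neuron is *marginal* if its normalized preactivation has absolute value at most $1/(ml)$. A diagonal $0/1$ matrix is *admissible* for layer $k$ if, at each nonmarginal neuron, it indicates whether the normalized preactivation is positive. An *admissible product* is a product $J_{k,k'}$ in which the gate matrices are replaced by admissible ones.

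Let $H\in\mathbb R^{m\times n}$ have columns $h_l(x_i)$, and let $K=H^\top H$. Finally, let
$$\chi=\frac2m\sum_{j=1}^m\beta_jg_j^2,$$
where the $\beta_j$ are uniform on $\{0,1\}$, the $g_j$ are standard Gaussian, and all are independent.

The first result collects what we need about $\gamma$. Its proof uses martingale concentration across layers (Buchanan et al., 2021), the asymptotics of angles (Hayou et al., 2019), sign symmetry of the rows (Hanin and Nica, 2020), and isolation of a single kink (Allen-Zhu et al., 2019; Zou and Gu, 2019).

**Proposition 6 (Geometry at initialization).** *Let $q\ge n\Lambda$ and $m\ge Cnq(l+1/\phi)$. There is a Borel set $G$ with $\gamma(G^c)\le e^{-q}$ on which, for all training inputs,*

*(a) $\|\theta\|\le P$ and $1/2\le\|h_k\|\le2$ for all $k$,*

*(b) every admissible product has operator norm at most $P$, and*

*(c) every eigenvalue of $K$ is at least $c(\phi/(nl))^4$.*

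*If also $m\ge Cn^2ql$ and $l\ge Cn(1/\phi+\log l)$, we can require in addition that*

*(d) every eigenvalue of $K$ lies in $[cl^{-2},Cl^{-2}]\cup[cn,Cn]$.*

*Proof.* We exclude at most $P^C$ events. Each has probability at most $e^{-C'q}$, where $C'$ can be made arbitrarily large by increasing the constants in the width conditions. This suffices because $q\ge\log P$. The bound on $\|\theta\|$ follows from Gaussian concentration.

*Norms and angles.* Fix two inputs $x,x'$ and let $\alpha_k$ be the angle between $h_k(x)$ and $h_k(x')$. Let $\Gamma_k$ be the Gram matrix of $h_k(x)/\|h_{k-1}(x)\|$ and $h_k(x')/\|h_{k-1}(x')\|$. Given the earlier layers, its mean $\bar\Gamma_k$ has unit diagonal and off-diagonal entry $\varrho(\alpha_{k-1})$, where (Cho and Saul, 2009)
$$\varrho(\alpha)=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{\pi}.$$
Since $\varrho$ is nonnegative and convex as a function of $\cos\alpha$, we have $0\le\varrho\le(1+\cos\alpha)/2$.

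The matrix $M_k=\bar\Gamma_k^{-1/2}\Gamma_k\bar\Gamma_k^{-1/2}$ is an average of $m$ conditionally independent rank one matrices with mean $I$. Let $z,z'$ be the two normalized preactivations of one neuron. In the eigenbasis of $\bar\Gamma_k$, the corresponding vector has coordinates $(z_+\pm z'_+)/\sqrt{1\pm\varrho}$. Both are $C$-sub-Gaussian, because $|z_+-z'_+|\le|z-z'|$ and $\mathbb E(z-z')^2\le4(1-\varrho)$.

By Bernstein's inequality we may assume that all entries of $M_k-I$ and all diagonal entries of $\Gamma_k-I$ have absolute value at most $C\sqrt{q/m}$. By its martingale version, we may assume that their partial sums over $k$ have absolute value at most $C\sqrt{ql/m}$. Here we stop the martingales if a vector or an angle vanishes. This does not happen on the event just described, since $\det M_k>0$ there.

Now $\sin^2\alpha_k=\det\Gamma_k/(\Gamma_{k,11}\Gamma_{k,22})$ and $\log\det M_k=\operatorname{tr}(M_k-I)+O(q/m)$. With $\epsilon_0=C\sqrt{ql/m}$, it follows that $|\log\|h_k\||\le\epsilon_0$, which proves (a). It also follows that
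$$u_k:=\frac1{\sin\alpha_k}=\frac{e^{s_k}}{\sqrt{1-\varrho(\alpha_{k-1})^2}},\qquad\text{where }\Big|\sum_{k\in I}s_k\Big|\le\epsilon_0\text{ for every interval }I .$$
In particular $1\le u_1\le C/\phi$. For $k\ge1$ we have $\alpha_k\le\pi/2$. On $(0,\pi/2]$ define
$$F(\alpha)=(1-\varrho(\alpha)^2)^{-1/2}-1/\sin\alpha .$$
This function is continuous and positive. The expansion $\varrho(\alpha)=\cos\alpha+\alpha^3/(3\pi)+O(\alpha^5)$ gives $F(\alpha)=1/(3\pi)+O(\sin\alpha)$, so $c\le F\le C$. Unrolling the recursion shows that $u_k$ is within a factor $e^{\epsilon_0}$ of $u_1+\sum_{1\le j<k}F(\alpha_j)$. Hence
$$ck\le u_k\le C(k+1/\phi),\qquad\Big|u_l-\frac l{3\pi}\Big|\le C(\epsilon_0l+1/\phi+\log l). \tag{2}$$

*Proof of (d).* Put $\mu=9\pi^2/(2l^2)$. Under the additional assumptions, (2) gives $|1-\cos\alpha_l-\mu|\le\mu/(4n)$ for every pair of inputs. The matrix of cosines is therefore within $\mu/4$ of $(1-\mu)\mathbf 1\mathbf 1^\top+\mu I$ in operator norm. By (a), its ordered eigenvalues differ from those of $K$ by a factor of at most $4$.

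*Proof of (c).* Condition on the first $l-1$ layers and write $e_i=\hat h_{l-1}(x_i)$. By (2) we may assume that the sines of their pairwise angles are at least $\vartheta=c/(l+1/\phi)$. Put $r=\vartheta/(2n)$. For a unit vector $u\in\mathbb R^n$, choose $i$ with $|u_i|\ge n^{-1/2}$ and let
$$g(w)=\sum_ju_j\langle w,e_j\rangle_+ .$$

Write a standard Gaussian vector as $w=ze_i+w^\perp$. With probability at least $1/2$, we have $|\langle w^\perp,e_j\rangle|>r$ for all $j\ne i$. On this event, as a function of $z\in[-r,r]$, $g$ equals $u_iz_+$ plus an affine function. For $|z|\le r/3$, its second difference at the points $z$ and $z\pm2r/3$ has absolute value at least $|u_i|r/3$. So $|g|\ge r/(12\sqrt n)$ at one of these three points. This inequality thus holds on a subset of $[-r,r]$ of length at least $2r/3$, and so it holds with probability at least $cr$.

Let $\hat H$ have columns $\sqrt{2/m}\,(W_le_i)_+$. By Chernoff's bound, $\|\hat Hu\|^2\ge cr^3/n$ except with probability $e^{-cmr}$. On the event (a) we have $\|\hat H\|\le4\sqrt n$. A net of size $e^{Cn\Lambda}$ therefore extends the lower bound, with a smaller constant, to all unit vectors $u$. The width condition makes $mr$ a large multiple of $q$, and (c) follows from (a).

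*Proof of (b).* Fix an integer $s\ge1$, condition on the layers before $k$, and fix a vector $u$. We claim that
$$\mathbb E\sum_{D\text{ admissible}}\big\|\sqrt{2/m}\,DW_ku\big\|^{2s}\le\Big(1+\frac1{ml}\Big)^m\|u\|^{2s}\,\mathbb E\chi^s. \tag{3}$$
Expand by the multinomial theorem, so that each term factors over the rows $w$ of $W_k$. Write $z=\langle w,\hat h_{k-1}\rangle$ and let $E$ be the event $|z|\le1/(ml)$, so that $\mathbb P(E)\le1/(ml)$. A row with exponent zero contributes $1+\mathbb P(E)$. By the symmetry $w\mapsto-w$, a row with exponent $j\ge1$ contributes
$$\tfrac12\,\mathbb E\big[(1+1_E)\langle w,u\rangle^{2j}\big]\le\tfrac12\big(1+\mathbb P(E)\big)\,\mathbb E\langle w,u\rangle^{2j}.$$
The inequality holds because $\mathbb E[\langle w,u\rangle^{2j}\mid z]$ is nondecreasing in $|z|$. This proves (3).

For $s\le cm$ we have $\mathbb E\chi^s\le\mathbb Ee^{s(\chi-1)}\le e^{Cs^2/m}$. Take $s=\lceil C'q\rceil$, so that $Csl/m\le1$. Fix $k\le k'$ and a coordinate vector $u$. Iterating (3) bounds the expected sum of $\|Ju\|^{2s}$ over the admissible products $J$ from $k$ to $k'$ by $e^{1+s}$. Hence all of them satisfy $\|Ju\|\le e^2$, except with probability $e^{1-3s}$. Bounding the operator norm by the Frobenius norm gives (b). ∎

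We use Proposition 6 with $q=C_0\tau^{-9}n\Lambda$, including (d) in case (ii). The absolute constant $C_0$ is chosen in Proposition 10, and the constants in (a)–(d) do not depend on it. Define the bounded open set
$$\Omega=\{\theta:\operatorname{dist}(\theta,G)<P^{-6}\}.$$

**Proposition 7 (Stability).** *On $\Omega$, the bounds (c) and, in case (ii), (d) hold with different constants. Moreover, on $\Omega$,*
$$\|\theta\|\le2P,\qquad\tfrac13\le\|h_k\|\le3,\qquad\|J_{k,k'}\|\le2P,\qquad|f|+\|\nabla f\|\le P^C .$$
*Let $\theta\in\Omega$ and $\Delta=\|\theta'-\theta\|\le P^{-6}$. If all normalized preactivations at $\theta$ exceed $3P^5\Delta$ in absolute value, then $f$ and $\nabla f$ change by at most $P^C\Delta$ between $\theta$ and $\theta'$.*

*Proof.* Let $\theta\in G$ and $\Delta=\|\theta'-\theta\|\le P^{-6}$. Replace the weights in an admissible product for $\theta$ by those of $\theta'$. Expanding in the differences $W_k'-W_k$ shows that the product changes by at most
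$$P\big((1+P\Delta)^l-1\big)\le P^3\Delta .$$
Its norm is thus at most $2P$. The same bound holds if each admissible matrix is replaced by a convex combination of admissible matrices.

Suppose that the nonmarginal neurons in the first $k$ layers keep their signs at $\theta'$. For $j\le k$, we then have
$$h_j'-h_j=\sqrt{2/m}\,\tilde D_j\big(W_j'(h_{j-1}'-h_{j-1})+(W_j'-W_j)h_{j-1}\big),$$
where the diagonal matrix $\tilde D_j$ of difference quotients is a convex combination of admissible matrices. Unrolling gives $\|h_k'-h_k\|\le4lP\Delta\le P^{-4}$. The entries of $W_{k+1}h_k$ therefore change by at most $3P^{-3}<1/(2ml)$, so the nonmarginal neurons of layer $k+1$ keep their signs as well.

By induction, the gate matrices at $\theta'$ are admissible for $\theta$. Together with (1), this proves the displayed bounds. The singular values of $H$ change by at most $P^{-3}$, and they are at least $P^{-2}$ on $G$ by (c). This proves the spectral bounds.

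For the last claim, let $\theta\in\Omega$ and keep its gate matrices fixed. The same expansion shows that every $J_{k,k'}$, and hence every $h_k$, changes by at most $P^3\Delta$. The entries of $W_kh_{k-1}$ then change by at most $P^5\Delta$. By induction no gate changes, and (1) gives the claim. ∎

We fix $C_1$ so that $e^{t_1}\mu\ge4$ for every eigenvalue $\mu$ of $K$ on $\Omega$. Note that $e^{t_1}\le P^C$. Define the potential and the unnormalized Gibbs measure
$$U_t(\theta)=\frac{\mathcal L(\sigma(t)\theta)}{T(t)},\qquad d\pi_t=e^{-U_t}d\gamma .$$
By homogeneity,
$$U_t=\tfrac12\|R\|^2,\qquad R=aH^\top v-by,\qquad a^2=e^t/\tau,\qquad b^2=1/T\le1/\omega .$$
For $t>t_1$ we have $\partial_tU_t=\frac12\|R\|^2$. For $t<t_1$ we have $\partial_tU_t=\frac12\|R\|^2+\frac{l+1}{2l}\langle R,by\rangle$. In both cases,
$$\partial_tU_t\le\|R\|^2+n/\tau=2U_t+n/\tau. \tag{4}$$

The next inequality replaces a spectral gap estimate. Its proof differentiates only in the readout.

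**Proposition 8 (Readout inequality).** *There is a deterministic finite union of intervals $\mathcal T\subset[0,t_1]$, empty in case (i) and of length at most $2\log(1/\tau)+C$ in case (ii), such that for $t\notin\mathcal T\cup\{t_1\}$ and $g\in H_0^1(\Omega)$,*
$$\int g^2\,\partial_tU_t\,d\pi_t\le2\omega(t)\int\|\nabla g\|^2d\pi_t+\frac{7n}\tau\int g^2d\pi_t .$$

*Proof.* By density we may take $g\in C_c^\infty(\Omega)$. Fix hidden weights for which $g$ is not identically zero as a function of $v$. The eigenvalues $\mu_i$ of $K$ then satisfy Proposition 7. Put $\kappa_i=a^2\mu_i$.

In the singular bases of $H$ we have $R_i=\sqrt{\kappa_i}\,v_i-b\tilde y_i$, where $\|\tilde y\|^2\le n$. Under the conditional measure obtained from $\pi_t$, the $v_i$ are independent Gaussians of variance $1/(1+\kappa_i)$. If $z_i$ denotes the standardized version of $v_i$, then
$$R_i=\sqrt{\frac{\kappa_i}{1+\kappa_i}}\,z_i-\frac{b\tilde y_i}{1+\kappa_i}.$$
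Gaussian integration by parts gives $\mathbb E[z_i^2g^2]=\mathbb E[g^2+2z_ig\,\partial_{z_i}g]$. Hence $\mathbb E[z_i^2g^2]\le2\mathbb Eg^2+4\mathbb E(\partial_{z_i}g)^2$, and
$$\mathbb E[R_i^2g^2]\le\frac{8\kappa_i}{(1+\kappa_i)^2}\,\mathbb E(\partial_{v_i}g)^2+\Big(4+\frac{2b^2\tilde y_i^2}{(1+\kappa_i)^2}\Big)\mathbb Eg^2. \tag{5}$$

The first coefficient is at most $2\omega$ if $\omega=1$, if $\kappa_i\le\omega/4$, or if $\kappa_i\ge4/\omega$. For $t>t_1$ the last condition holds, because $\omega\kappa_i=e^{t_1}\mu_i\ge4$. For $t<t_1$ in case (i), we have $\omega=1$.

In case (ii), let $\mathcal T$ consist of the $t\in[0,t_1]$ such that $\tau^2/4<e^t\mu<4$ for some $\mu$ in the two spectral intervals valid on $\Omega$. The interval $[cl^{-2},Cl^{-2}]$ contributes length at most $2\log(1/\tau)+C$. The interval $[cn,Cn]$ contributes length at most $C$, since $t\ge0$. For $t<t_1$ outside $\mathcal T$, each $\kappa_i$ is at most $\omega/4$ or at least $4/\omega$.

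Finally, $b^2/(1+\kappa_i)^2$ is at most $1/\tau$ before $t_1$ and at most $\omega/16$ afterwards. Sum (5) over $i$, apply (4), and integrate over the hidden weights. ∎

Let $X$ be a weak solution of
$$dX_t=-\omega\,\big(X_t+\nabla U_t(X_t)\big)\,dt+\sqrt{2\omega}\,dB_t,\qquad X_0\sim\gamma,$$
with the drift set to zero outside $\Omega$. Proposition 7 and the bound $a^2\omega\le e^{t_1}$ show that on $\Omega$,
$$\|\omega(\theta+\nabla U_t)\|^2\le P^C\omega(1+U_t)\qquad\text{and}\qquad\omega(1+U_t)\le P^C. \tag{6}$$
The drift is thus bounded, and a solution exists by Girsanov's theorem. While $X$ is in $\Omega$, the process $Y_t=\sigma(t)X_t$ satisfies
$$dY_t=-\big(\nabla\mathcal L(Y_t)+\lambda Y_t\big)dt+\sqrt{2T}\,dB_t,$$
which is the continuous version of our algorithm.

Define a deterministic function $Q$ by $Q_0=7n\Lambda/\tau$ and $\dot Q_t=4n/\tau+4Q_t1_{\mathcal T}(t)$. By Grönwall's inequality,
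$$Q_t\le C\tau^{-9}n(\Lambda+t)\le P^C(1+t). \tag{7}$$
Let $V_t=(U_t-4Q_t)_+1_{\mathcal T}(t)$. We define a killing time $\zeta$ as follows. If $X_0\notin G$ or $U_0(X_0)>2Q_0$, then $\zeta=0$. Otherwise, $\zeta$ is the first time at which either $X$ leaves $\Omega$ or $\int_0^tV_s(X_s)ds$ exceeds an independent exponential variable of mean one. Killing is used only in the analysis.

**Proposition 9 (Density bound).** *For every $t\ge0$ and every Borel function $\psi\ge0$,*
$$\mathbb E\big[\psi(X_t);\,\zeta>t\big]\le e^{Q_t}\Big(\int\psi^2d\pi_t\Big)^{1/2}.$$

*Proof.* Let $O$ be a smooth open set with closure in $\Omega$, and let $0\le\psi\in C_c^\infty(O)$. Consider
$$\partial_su+\omega\big(\Delta u-\langle\theta+\nabla U_s,\nabla u\rangle\big)=V_su\quad\text{on }(0,t)\times O,\qquad u(t)=\psi,\qquad u|_{\partial O}=0 .$$
The leading coefficient is continuous and positive, and the other coefficients are bounded and measurable. So there is a solution in the parabolic Sobolev space $W_r^{1,2}$ for every finite $r\ge2$ (Ladyzhenskaya et al., 1968, Theorem IV.9.1). Itô's formula holds for such functions when $r$ is large (Krylov, 1980, § 2.10). It gives
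$$u(0,X_0)=\mathbb E\Big[\psi(X_t)\,e^{-\int_0^tV_s(X_s)ds}\,1\{X_s\in O\text{ for all }s\le t\}\ \Big|\ X_0\Big].$$

The density of $\pi_s$ is Lipschitz on $[0,t]\times O$. Hence $I(s)=\int_Ou(s)^2d\pi_s$ is absolutely continuous, and integration by parts gives
$$I'(s)=2\omega\int\|\nabla u\|^2d\pi_s+\int(2V_s-\partial_sU_s)\,u^2d\pi_s\ge-2\dot Q_sI(s)$$
for almost every $s$. For $s\notin\mathcal T$, the inequality follows from Proposition 8. For $s\in\mathcal T$, it follows from (4), which gives $\partial_sU_s-2V_s\le8Q_s+n/\tau$.

Thus $I(0)\le e^{2(Q_t-Q_0)}I(t)$. By Cauchy–Schwarz,
$$\int_{\{U_0\le2Q_0\}}u(0)\,d\gamma\le e^{Q_0}I(0)^{1/2}\le e^{Q_t}I(t)^{1/2}.$$
Letting $O$ increase to $\Omega$ proves the claim for nonnegative $\psi\in C_c^\infty(\Omega)$. It extends to Borel functions by approximation and regularity of finite Borel measures. ∎

Taking $\psi$ to be the indicator of $\{U_t\ge u\}$ gives $\mathbb P(U_t(X_t)\ge u,\ \zeta>t)\le e^{Q_t-u/2}$. In particular,
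$$\mathbb E\big[U_t(X_t)^j;\,\zeta>t\big]\le CQ_t^{\,j}\qquad\text{for }j=1,2. \tag{8}$$

**Proposition 10 (Survival).** *If $C_0$ is sufficiently large, then $\mathbb P(\zeta<\infty)\le C/P$.*

*Proof.* *Time zero.* Given hidden weights with $\|h_l\|\le2$, each output is a centered Gaussian of variance at most $4$. Except with probability $C/P$, we therefore have $X_0\in G$ and $|f(x_i,X_0)|\le4\sqrt\Lambda$ for all $i$. In that case $U_0(X_0)\le13n\Lambda/\tau\le2Q_0$.

*The exponential clock.* Since $V_te^{-U_t/2}\le e^{-2Q_t}$, Proposition 9 bounds the probability of killing by the clock by
$$\int_0^\infty\mathbb E[V_t(X_t);\,\zeta>t]\,dt\le\int_0^\infty e^{-Q_t}dt\le1/P .$$

*Late exits.* Let $t_2=t_1+C'\Lambda$. By (6), (7), (8) and Doob's inequality,
$$\mathbb E\sup_{t\ge t_2}\|X_{t\wedge\zeta}-X_{t_2\wedge\zeta}\|\le P^C\int_{t_2}^\infty(1+t)e^{-(t-t_1)/2}dt+C\sqrt p\,e^{-(t_2-t_1)/2}.$$
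The constants here depend on neither $C'$ nor $C_0$. Fix $C'$ so that the right side is at most $P^{-7}$. Except with probability $2/P$, the stopped process then moves less than $P^{-6}/2$ after time $t_2$. If also $X_{t_2}\in G$, it cannot be killed by leaving $\Omega$ after $t_2$.

*Early exits.* Partition $[0,t_2]$ into at most $P^C$ intervals of length at most $P^{-C''}$, where $C''$ is a sufficiently large absolute constant. By (6), the drift moves $X$ by less than $P^{-6}/3$ on each interval. By Gaussian tail bounds, the same holds for the martingale part on all intervals, except with probability $1/P$. On this event, $X$ cannot leave $\Omega$ during an interval that starts in $G$.

At each partition point $t$, including $t_2$, Proposition 9 gives
$$\mathbb P(X_t\notin G,\ \zeta>t)\le e^{Q_{t_2}-q/2}.$$
By (7), $Q_{t_2}\le C\tau^{-9}n\Lambda$. Choosing $C_0$ large makes the sum of these probabilities at most $1/P$. ∎

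It remains to pass to discrete time. We use a Girsanov comparison, as in Dalalyan (2017). Since our drift is discontinuous, we also show that a single step rarely crosses a kink. Put $S=P+\log(1/\varepsilon)$. The constants in the next result may depend on $C_2$.

**Proposition 11 (Discretization).** *For every Borel set $E\subset\mathbb R^p$,*
$$\mathbb P(\theta_N\in E)\ge\mathbb P(Y_{N\eta}\in E,\ \zeta>N\eta)-S^C\eta^{1/32}.$$

*Proof.* All times below are at most $N\eta\le CS$, so $Q_t\le S^C$ by (7).

*A comparison inequality.* Let $Z$ be $X$ or $Y$ on an interval $[s,t]$. Let $Z'$ start from $Z_s$ and have the same noise coefficient, with a drift that is either zero or a function of time and of the position at the last multiple of $\eta$. Then $Z'=\Phi(Z_s,B)$ for a measurable map $\Phi$.

Let $g$ be the drift of $Z$ minus the drift of $Z'$ evaluated along $Z$, divided by the noise coefficient and set to zero from time $\zeta$ on. It is bounded, and $Z=\Phi(Z_s,B+\int g)$ on $\{\zeta>t\}$. By Girsanov's theorem, the law of $(Z_s,B+\int g)$ has relative entropy at most $\frac12\mathbb E\int\|g\|^2$ with respect to that of $(Z_s,B)$. Pinsker's inequality gives
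$$\mathbb P(Z_t\in E,\ \zeta>t)\le\mathbb P(Z'_t\in E)+\frac12\Big(\mathbb E\int_s^t\|g\|^2\Big)^{1/2}. \tag{9}$$

*Distance to the kinks.* For $r\in(0,1]$, let $E_{t,r}$ be the set of parameters at which some normalized preactivation has absolute value at most $r\sqrt{\omega(t)}$. Apply (9) to $X$ on $[(t-r)_+,t]$, with zero drift for $Z'$. By (6) and (8), the last term is at most $S^C\sqrt r$.

If $t\ge r$, then given its starting point, $Z'_t$ is an isotropic Gaussian with variance at least $2r\omega(t)$. If $t<r$, it is unconditionally an isotropic Gaussian with variance at least $1$. Conditioning on the preceding layers shows that each of the $nml$ normalized preactivations of $Z'_t$ lies in the excluded interval with probability at most $\sqrt r$. Hence
$$\mathbb P(X_t\in E_{t,r},\ \zeta>t)\le S^C\sqrt r. \tag{10}$$

*Comparison with the algorithm.* For a time $t$, write $s=\eta\lfloor t/\eta\rfloor$. The process with drift $-\nabla\mathcal L(Z'_s)-\lambda(t)Z'_s$ and noise coefficient $\sqrt{2T}$ has exactly the law of $(\theta_j)$ at the multiples of $\eta$. We apply (9) to $Y$ on $[0,N\eta]$. For $t<\zeta$,
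$$g_t=\frac{\nabla\mathcal L(Y_s)-\nabla\mathcal L(Y_t)+\lambda(t)(Y_s-Y_t)}{\sqrt{2T(t)}} .$$
By homogeneity,
$$\nabla\mathcal L(Y_t)=\sigma(t)^l\sum_i\big(\sigma(t)^{l+1}f(x_i,X_t)-y_i\big)\nabla f(x_i,X_t). \tag{11}$$
Both $T$ and $\omega$ change by a factor of at most $e$ during one step. Proposition 7 and the bounds $0\le\lambda\le\omega\le T$ therefore give, for $t<\zeta$,
$$\|g_t\|^2\le P^C\big(1+U_s(X_s)+U_t(X_t)\big). \tag{12}$$

Let $\Delta=\|X_t-X_s\|+|\sigma(t)-\sigma(s)|$. The second term is at most $P^C\eta$. It vanishes unless $s<t_1$, in which case $\omega(t)\ge\tau/e$. Together with (6) and (8), this yields
$$\mathbb E[\Delta^2;\,\zeta>t]\le S^C\eta\,\omega(t).$$
Take $r=\eta^{1/4}$ and call $t$ *regular* if $X_s\notin E_{s,r}$ and $\Delta\le P^{-6}r\sqrt{\omega(t)}$. By (10) and Markov's inequality,
$$\mathbb P(t\text{ is not regular},\ \zeta>t)\le S^C(\sqrt r+\eta/r^2)\le S^C\eta^{1/8}.$$

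At a regular time $t<\zeta$, the last claim of Proposition 7 applies to $X_s$ and $X_t$. By (11), it gives $\|g_t\|\le P^C\Delta/\sqrt{\omega(t)}\le P^Cr$. At the other times we use (12), (8) and Cauchy–Schwarz. Altogether, $\mathbb E\|g_t\|^2\le S^C\eta^{1/16}$. Integrating over $t$ and applying (9) proves the claim. ∎

**Proof of Theorem 4.** If $C_3$ is large, the assumptions imply the conditions of Proposition 6 with $q=C_0\tau^{-9}n\Lambda$. Let $t=N\eta$. We have $\mathcal L(Y_t)=T(t)U_t(X_t)$ and $T(t)\le e^{2t_1-t}$. By (7), (8) and Markov's inequality,
$$\mathbb P\big(\mathcal L(Y_t)>\varepsilon,\ \zeta>t\big)\le\frac{P^C(1+t)e^{-t}}\varepsilon\le\frac1P,$$
provided that $C_2$ is large. Propositions 10 and 11 now give
$$\mathbb P\big(\mathcal L(\theta_N)\le\varepsilon\big)\ge1-C/P-S^C\eta^{1/32}.$$
For sufficiently large $C_3$, the right side is at least $1-\delta$. ∎

**Proof of Proposition 5.** We have $\mathbb E\chi=1$ and $\mathbb E(\chi-1)^2=5/m$. By Cauchy–Schwarz,
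$$\frac{25}{m^2}\le\mathbb E(\sqrt\chi-1)^2\cdot\mathbb E\big[(\chi-1)^2(\sqrt\chi+1)^2\big]\le\frac Cm\,\mathbb E(\sqrt\chi-1)^2 .$$
Hence $\mathbb E\sqrt\chi=1-\frac12\mathbb E(\sqrt\chi-1)^2\le e^{-c/m}$.

Work under $\gamma$, condition on the layers before $k$, and fix a vector $u$. By sign symmetry of the rows, $\|\sqrt{2/m}\,D_kW_ku\|$ has the law of $\|u\|\sqrt\chi$ if $h_{k-1}\ne0$, and it vanishes otherwise. Applying this to the input and to the columns of $J_{k,l}$ in (1) gives
$$\mathbb E_\gamma|f|\le e^{-cl/m},\qquad\mathbb E_\gamma\|\nabla f\|\le Cml\,e^{-cl/m}.$$

Let $\theta_j'$ follow Definition 2 without the gradient term, so that $\theta_j'\sim\mathcal N(0,\sigma_j^2I)$. By homogeneity and Cauchy–Schwarz,
$$\mathbb E\|\nabla\mathcal L(\theta_j')\|^{1/2}\le\sum_i\Big(\mathbb E\big[1+|f(x_i,\theta_j')|\big]\;\mathbb E\|\nabla f(x_i,\theta_j')\|\Big)^{1/2}\le CnA\sqrt{ml}\,e^{-cl/(2m)}.$$
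From a common state $\theta$, the transition laws of the two iterations have total variation distance at most
$$\min\big(1,\ \eta_j\|\nabla\mathcal L(\theta)\|/\nu_j\big)\le\big(\eta_j\|\nabla\mathcal L(\theta)\|/\nu_j\big)^{1/2}.$$
Successive maximal couplings therefore give $\theta_N=\theta_N'$, except with probability at most
$$CnA\sqrt{ml}\,e^{-cl/(2m)}\sum_{j<N}\sqrt{\eta_j/\nu_j}.$$
Finally, $\mathcal L(\theta_N')\le1/8$ forces $|f(x_1,\theta_N')|\ge1/2$, which has probability at most $2Ae^{-cl/m}$. Adding the two bounds and adjusting $c$ completes the proof. ∎
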